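# Optimal Pricing and the Limits of Periodic Introductions When Subscribers Can Skip Versions

Claude

*Autonomous unpublished manuscript*

## Abstract

A subscription provider with an improving technology must decide when to introduce new versions and what to charge. Kash, Key and Zoumpoulis (2023) obtained optimality guarantees for periodic introductions when customers are myopic and cannot skip versions. We remove both restrictions. We work in continuous time with a long-run average objective, a provider who commits and observes arrival dates, and customer types with a monotone hazard rate.

We first show that, for every schedule, Myerson prices with an explicit credit for each upgrade are optimal among all mechanisms.

We then show that periodic introductions are optimal when the launch cost is large relative to the cube of the customer lifetime. When it is small and types are unbounded, no periodic schedule is optimal, whatever the switching cost. Yet the best periodic schedule is always within 10% of the optimal *friction*, the profit lost to launches, switching and obsolescence.

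Finally, we let the lifetime $d$ grow, with launch cost $C\le1$, and measure friction in excess of what free continuous releases would leave. Periodic introductions are asymptotically optimal if $Cd^2\to0$, and lose an unbounded factor if $Cd^2\to\infty$. For fixed $C$, a schedule built from integers with many prime factors beats them by a factor of at least $(\log d)^{2/3-o(1)}$. Beating them by a power of $d$ would refute the arithmetic Kakeya conjecture.

## 1 Introduction

Few subscribers adopt every version of a service. A phone customer waits for the model after next, and a firm leaves its applications on an old class of virtual machines until migration is worth the disruption. Customers who value quality highly upgrade often, and others upgrade rarely. One release calendar has to serve all of them.

Kash, Key and Zoumpoulis (2023), henceforth KKZ, model a provider who pays for each introduction and faces heterogeneous customers with switching costs. They compute optimal prices based on a customer's upgrade experience, and give theoretical and numerical support for introducing at constant intervals. Their customers maximize current utility only, and a customer who declines one upgrade can never take another. In their Section 7, KKZ leave open whether periodicity survives when customers optimize over their lifetimes. They also suggest that tractability requires some restriction on upgrade patterns.

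We study forward-looking customers who may follow any upgrade pattern (Section 3). We keep KKZ's linear quality growth, fixed lifetimes, constant switching cost and monotone hazard rate. We use continuous time and a long-run average objective, and the provider commits to any mechanism that uses arrival dates and usage.

Our first result solves the pricing problem (Section 4). For any schedule, an optimal mechanism charges Myerson prices and pays a credit for a customer's first, second and later upgrades. Together with the arrival date, upgrade experience is all the provider needs to condition on.

Our second set of results concerns periodicity (Section 5). Suppose types are unbounded, and let $R$ be the Myerson revenue per unit of quality. Up to absolute constants, the single ratio $C/(Rd^3)$ decides whether periodic introductions are optimal. They are if the ratio is at least $1/2$, and they are not if it is below $1/2000$. The negative conclusion persists under a small discount rate. For all parameters, with bounded or unbounded types, the best periodic schedule has at most $1.1$ times the optimal friction.

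Our third set of results concerns long-lived customers (Section 6). Here we isolate the part of the friction that the schedule can affect. For bounded launch costs, periodic introductions stay within a constant factor of the optimum exactly when $Cd^2$ stays bounded. Beyond this threshold it is better to run many overlapping release cycles, chosen so that they share most of their dates. We bound the possible gain by a reduction to the arithmetic Kakeya problem.

## 2 Literature Review and Contribution

### 2.1 Introduction of improved product generations

Fudenberg and Tirole (1998) study upgrade discounts for a durable good. Krankel et al. (2006) optimize launch times under demand diffusion with exogenous margins. Apart from KKZ, the closest paper is Lobel et al. (2016). They show that a durable-goods seller who commits to a schedule, facing forward-looking consumers with a common valuation, generally alternates minor and major launches. Our customers rent, overlap in time, and have a continuum of private types. Our pricing proof uses Myerson (1981) and the path-swapping argument of Aggarwal et al. (1994).

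### 2.2 Joint replenishment

After pricing is solved, our problem resembles joint replenishment. Introductions play the role of joint orders and customer types play the role of items. Roundy (1985) proved that power-of-two policies are 98% effective in such systems. Dagpunar (1982) accounts for the saving from omitting empty orders, and Schulz and Telha (2020) connect the problem to integer factorization. These results do not apply directly here, because customers arrive continually, receive the newest version on arrival, and leave. Our guarantee uses Roundy's idea of relaxing to a minimum reorder interval, and random-shift rounding as in Levi et al. (2008).

### 2.3 Multiples and progressions

Erdős (1935) showed, by counting prime factors, that few integers have a divisor in $(N,2N]$. Ford (2008) determined the order of their density, which is $(\log N)^{-0.086\ldots+o(1)}$. We adapt Erdős's argument and exploit our freedom to choose the divisors. For the arithmetic Kakeya conjecture of Katz and Tao we follow Green and Ruzsa (2019), from whom we also borrow the devices of random covering and of thickening approximate progressions.

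### 2.4 Our contribution

We show that unrestricted upgrading leaves pricing tractable but changes the answer on timing. We give conditions under which periodicity is and is not optimal, bound its loss, and locate the threshold beyond which it fails to be of optimal order.

## 3 A Model of Technology Upgrades with Forward-Looking Customers

Time is continuous. The provider commits to a *schedule*, a locally finite set $S\subset[0,\infty)$ containing $0$. The version introduced at $s\in S$ has quality $s$, costs $C>0$ to launch, and stays available. A schedule is *periodic* if it consists of the multiples of some $T$, and we then write it as $T\mathbb Z$. It is *cyclic* if it repeats a finite pattern.

Customers arrive at unit rate and stay for time $d$. A customer with private type $\theta\sim F$ gains at rate $\theta s$ from using quality $s$. She picks an initial version and may then change to any available version at any time, incurring a cost $c>0$ per change. She may decline or cancel, in which case she does not return. She knows the schedule and maximizes her lifetime utility.

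The provider observes arrival dates and usage. Each cohort, meaning the customers with a given arrival date, may be offered any menu of possibly random usage plans and payments. There is no discounting except in Corollary 1.

**Assumption 1.** $F$ is supported on $(0,\zeta)$, with $\zeta\le\infty$. It has a continuous positive density $f$ there, and $(1-F)/f$ is non-increasing.

Let $v(\theta)=\theta-(1-F(\theta))/f(\theta)$, let $p^*$ be its zero, and let $R=p^*(1-F(p^*))$. The function $v$ increases at rate at least one and maps $(p^*,\zeta)$ onto $(0,\zeta)$. Let $\mu$ be the image under $v$ of the restriction of $F$ to $(p^*,\zeta)$. We write $w$ for a virtual value.

By Assumption 1, $\mu$ gives positive mass to every subinterval of $(0,\zeta)$, has bounded density on compact subintervals, and has an exponentially decaying tail. Also $\int_x^\zeta v\,dF=x(1-F(x))$, so $\int w\,d\mu=R$.

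## 4 Optimal Pricing Policy

### 4.1 Preliminaries

A customer's *lag* at time $t$ is $t$ minus the quality she uses. Suppose she arrives at $a$, and let $b=b(a)$ be the age of the newest version at that time. A *path* is a sequence $t_0,\dots,t_n$ with $t_0=a-b$, $t_n=a+d$ and $t_1,\dots,t_{n-1}\in S$. Its *spells* are $\ell_i=t_i-t_{i-1}$. If she upgrades at $t_1\le\dots\le t_{n-1}$, her total lag is

$$\tfrac12\sum_{i=1}^n\ell_i^2-\tfrac12b^2.\tag{1}$$

Let $\Lambda_k$ be the least total lag achievable with at most $k$ changes, and let $g_k=\Lambda_{k-1}-\Lambda_k$.

**Lemma 1.** *(i) $\Lambda_k$ is the minimum of (1) over paths with $k+1$ spells, whether or not paths are required to be non-decreasing. (ii) $g_k$ is non-increasing in $k$.*

Proofs are in the appendices. The *cost* of a path for virtual value $w$ is $w$ times (1), plus $c(n-1)$. The least cost is

$$J_S(a,w)=\min_k\{w\Lambda_k+ck\}.$$

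### 4.2 Upgrade credits

For each $k$ with $g_k>c/\zeta$, set

$$\theta_k=v^{-1}(c/g_k),\qquad r_k=c-(\theta_k-p^*)g_k.\tag{2}$$

For other $k$, set $r_k=0$.

**Theorem 1.** *Fix a schedule and a cohort $a$. Charge $p^*s$ per unit of time for version $s$, and pay the credit $r_k$ at a customer's $k$th change. Then $0\le r_k<c$, and this policy maximizes the cohort's revenue among all mechanisms. The revenue is*

$$R\int_a^{a+d}t\,dt-\int J_S(a,w)\,d\mu(w).\tag{3}$$

The $g_k$ can be computed by a shortest-path recursion. They are automatically ordered, so the lumping of thresholds in KKZ is never needed, and upgraders never pay a surcharge. For exponential types all credits vanish. For uniform types every credit that is used equals $c/2$.

### 4.3 The timing problem

The first term of (3) does not depend on the schedule. The provider therefore minimizes the *friction*

$$\Phi(S)=\limsup_{H\to\infty}\frac1H\left(C\,|S\cap[0,H)|+\int_0^H\!\!\int J_S(a,w)\,d\mu(w)\,da\right).$$

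Write $\Phi^*=\inf_S\Phi(S)$ and $\Phi^{\rm per}=\inf_T\Phi(T\mathbb Z)$.

**Lemma 2.** *$\Phi^*$ is the infimum of $\Phi$ over cyclic schedules, and $\Phi^{\rm per}$ is attained.*

We extend cyclic schedules to the whole line. Their friction is an average over one cycle.

## 5 Optimal Introduction Times

### 5.1 When periodic introductions are optimal

**Theorem 2.**

*(i) If $C\ge Rd^3/2$, then $\Phi^*=\Phi^{\rm per}$.*

*(ii) If $T<d/3$, $T\ne d/5$ and $c\le\zeta T^2$, then arbitrarily small shifts of the introduction times of $T\mathbb Z$ reduce its friction.*

*(iii) If $C<Rd^3/2000$ and $c\le\zeta C/(2Rd)$, then $\Phi^*<\Phi^{\rm per}$.*

*The conditions on $c$ hold automatically when $\zeta=\infty$.*

To see why periodicity fails, take $T=1$ and a customer with $d+b=4.5$ and $c/w=1.2$. Her best paths have spells $(1,2,1.5)$ and $(2,1,1.5)$: she skips one version and does not mind which. Now move the first introduction she will meet. If the move helps her she uses that version, and otherwise she skips it. A positive mass of customers hold such an option, so friction has a concave kink at the periodic schedule.

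Skipping is essential to this effect. If customers must take consecutive versions, the argument for part (i) shows that a periodic schedule minimizes friction for all parameters.

Discounting breaks these ties, but the conclusion survives.

**Corollary 1.** *Suppose $\Phi^*<\Phi^{\rm per}$, and the provider and customers discount at a common, sufficiently small rate. Then no schedule that is periodic from some date onward maximizes discounted profit.*

### 5.2 A performance guarantee for periodic introductions

**Theorem 3.** *For all $F$ satisfying Assumption 1 and all $c,C,d$, we have $\Phi^{\rm per}\le1.1\,\Phi^*$. More precisely, every cyclic schedule $S$ with mean interval $T$ satisfies $\Phi(T\mathbb Z)\le1.1\,\Phi(S)$.*

The benchmark ranges over all schedules and, by Theorem 1, all mechanisms. The proof first shows that no schedule with mean interval $T$ serves customers better than letting them upgrade whenever they like, subject to waiting $T$ between versions. It then rounds such paths to the periodic schedule.

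## 6 The Setting with Long-Lived Customers

Some friction would remain if versions were released continuously for free. A customer's cost would then be

$$J_0(w)=\min_{n\ge1}\left\{\frac{wd^2}{2n}+c(n-1)\right\}\le J_S(a,w).$$

The *excess friction* $E(S)=\Phi(S)-\int J_0\,d\mu$ is the part that the schedule affects. Define $E^*$ and $E^{\rm per}$ as before. A long-lived customer's ideal spell is $L=L(w)=\sqrt{2c/w}$, and we put $A=\int wL\,d\mu$.

### 6.1 The threshold

**Theorem 4.** *Fix $F$, $c$ and $\varepsilon>0$. Let $d\to\infty$, with $C=C(d)\le1$. Then*

$$E^{\rm per}=\Theta\big(\sqrt C+C^{2/3}d^{1/3}\big),$$

$$\Omega(\sqrt C)\le E^*\le O\!\left(\sqrt C+\frac{C^{2/3}d^{1/3}}{(\log d)^{2/3-\varepsilon}}\right).$$

*If $Cd^2\to0$, then $E^{\rm per}\sim E^*\sim\sqrt{2AC}$.*

Since $C^{2/3}d^{1/3}=\sqrt C\,(Cd^2)^{1/6}$, the ratio $E^{\rm per}/E^*$ is bounded if and only if $Cd^2$ is bounded. The ratio tends to infinity if $Cd^2$ does. This is consistent with Theorem 3, because $\int J_0\,d\mu$ has order $d$.

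A periodic schedule has three costs: $C/T$ for launches, about $AT/2$ because newcomers receive an old version, and order $dT^2$ because ideal spells are rounded to multiples of $T$. To reduce the last cost, we give each type a release cycle close to its ideal spell. The next lemma says that these cycles can share most of their dates.

**Lemma 3.** *For $\varepsilon>0$ and all large integers $N$, there is a finite set $\mathcal L\subset(0,\infty)$ with two properties. Every $x\in[1,2]$ is within $x/N$ of an element of $\mathcal L$. The set $\bigcup_{\ell\in\mathcal L}\ell\mathbb Z$ has asymptotically at most $N(\log N)^{-1+\varepsilon}$ points per unit length.*

A periodic schedule needs order $N$ points per unit length for the same accuracy. We add a coarse periodic schedule to these cycles. It serves newcomers, and lets each customer drift onto her own cycle after arrival and off it before departure.

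### 6.2 Limits to further improvement

Let $K_k(N)$ be the least size of a set of integers containing $k$-term arithmetic progressions with $N$ distinct positive differences. The arithmetic Kakeya conjecture is equivalent to the following statement (Green and Ruzsa, 2019, Conjecture 1′): for every $\alpha<1$ there is a $k$ with $K_k(N)=\Omega(N^\alpha)$. To our knowledge it is open.

**Theorem 5.** *Fix $F$, $c$ and $C\le1$. If $K_k(N)=\Omega(N^\alpha)$ for some $k\ge2$ and $\alpha\in(0,1]$, then $E^*=\Omega(d^{\alpha/(2+\alpha)})$. In particular, $E^*=\Omega(d^{1/5})$ unconditionally, and $E^*=d^{1/3-o(1)}$ if the arithmetic Kakeya conjecture holds.*

## 7 Discussion

When subscribers plan ahead and skip versions, optimal pricing remains simple, while optimal timing need not be. A periodic calendar is always a good approximation, but it can fail to be optimal, and even to have excess friction of the right order. The logarithmic gain in Theorem 4 grows very slowly, so Theorems 1 and 3 are the results of most direct practical use.

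Several questions remain open. We do not identify the exact optimal schedule when periodicity fails. We do not claim that the constants in Theorems 2 and 3 are sharp. For fixed $C$, our determination of the exponent of $E^*$ is conditional.

### 7.1 Discussion of modelling assumptions

Our credits depend on the arrival date as well as on upgrade experience, and they require commitment. Continuous time permits the small shifts used in Theorem 2(ii), which a coarse calendar might rule out. Those shifts also rely on customers knowing their departure dates. Our results therefore complement those of KKZ, whose customers behave differently, and do not contradict them.

## A Proofs of Lemmas 1 and 2

**Lemma 1(i).** Given a usage plan, start with the newest version. Replace each change by a move to the version that was newest at that moment, made as soon as that version is available to the customer. Quality never falls, so non-decreasing paths suffice.

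Now take an arbitrary path and replace $t_0,\dots,t_{n-1}$ by their running maxima. If some of these exceed $a+d$, replace them by the last one that does not. The result is non-decreasing and has no larger sum of squared spells.

**Lemma 1(ii).** Let $x_0\le\dots\le x_k$ and $y_0\le\dots\le y_{k+2}$ attain $\Lambda_{k-1}$ and $\Lambda_{k+1}$. Let $i\le k-1$ be the largest index with $x_i\le y_{i+1}$. Then $y_{i+2}\le x_{i+1}$. The paths

$$(x_0,\dots,x_i,y_{i+2},\dots,y_{k+2})\quad\text{and}\quad(y_0,\dots,y_{i+1},x_{i+1},\dots,x_k)$$

each have $k+1$ spells. The swap changes the total of squared spells by $-2(y_{i+1}-x_i)(x_{i+1}-y_{i+2})\le0$. Hence $2\Lambda_k\le\Lambda_{k-1}+\Lambda_{k+1}$. ∎

**Lemma 2.** Given $S$ and $H>d$, repeat $S\cap[0,H)$ with cycle length $H$. Cohorts in $[0,H-d]$ are unaffected. A customer arriving in $(H-d,H)$ can follow her old plan until $H$, upgrade at $H$, and stop. This adds at most $c+wd^2/2$ to her cost. Letting $H\to\infty$ proves the first claim.

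For the second, write $a=xT$ with $x\in[0,1)$. Locally in $T$, Lemma 1(i) expresses $J_{T\mathbb Z}(xT,w)$ as a minimum of finitely many polynomials, so $\Phi(T\mathbb Z)$ is continuous. Every lag at time $t$ is at least $b(t)$, so $\Phi(T\mathbb Z)\ge C/T+RdT/2$. The infimum is therefore attained. ∎

## B Proof of Theorem 1

Let $Q_k=\int_a^{a+d}t\,dt-\Lambda_k$, the largest total quality with at most $k$ changes.

Take any mechanism. Let $Q(\theta)$, $K(\theta)$ and $U(\theta)$ be the expected total quality, number of changes and utility of type $\theta$. The envelope theorem gives $U(\theta)=U(0)+\int_0^\theta Q$, and $U(0)\ge0$. Integrating by parts, revenue satisfies

$$\mathbb E[\theta Q-cK-U]\le\mathbb E[v(\theta)Q-cK]\le\int\max_k\{wQ_k-ck\}\,d\mu.$$

The right side equals (3).

Now consider the proposed policy. Since $0<\theta_k-p^*\le v(\theta_k)=c/g_k$, we have $0\le r_k<c$. Types below $p^*$ therefore gain nothing by joining. The best utility of a type $\theta>p^*$ with $k$ changes is at most

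$$(\theta-p^*)Q_0+\sum_{i\le k}\big((\theta-p^*)g_i-c+r_i\big),$$

with equality when $g_k>0$ or $k=0$. The $i$th summand equals $(\theta-\theta_i)g_i$ if $g_i>c/\zeta$, and is negative otherwise. By Lemma 1(ii) the $\theta_i$ are non-decreasing, so she makes exactly the changes with $\theta_i<\theta$, ignoring ties. Expected revenue is

$$RQ_0+\sum_{k:\,g_k>c/\zeta}(1-F(\theta_k))(\theta_kg_k-c)=\int\Big(wQ_0+\sum_k(wg_k-c)^+\Big)d\mu.$$

By Lemma 1(ii) again, this is the upper bound. ∎

## C Proof of Theorem 2

**A deletion bound.** Delete an introduction $s$ whose adjacent intervals are $\Delta$ and $\Delta'$. We claim that the customers' total cost rises by at most

$$2Rd\Delta\Delta'.\tag{4}$$

Customers who upgraded at $s$ arrived within an interval of length $d$. Replace $s$ in their paths by $s-\Delta$ or $s+\Delta'$, at random with mean $s$. This adds the variance $\Delta\Delta'$ to the expectation of (1). Customers arriving in $[s,s+\Delta')$ start with a version older by $\Delta$, which adds at most $\Delta d$ to their lag. Integrating against $w\,d\mu$ gives (4).

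In a cyclic schedule we take a long cycle and delete one introduction per cycle, so that the deletions affect disjoint sets of customers.

**Part (i).** Start with a cyclic schedule. If adjacent intervals satisfy $\Delta+\Delta'<d$, then (4) is at most $Rd^3/2\le C$, so deletion does not increase friction. Repeating this, we may assume that adjacent intervals always sum to at least $d$.

A customer then meets at most two introductions strictly inside her lifetime. Suppose she meets two, preceded by intervals $\Delta$ and $\Delta'$, and has remaining lifetime $x$ at the first. Taking only the first saves lag $\Delta x$. Taking only the second saves $(\Delta+\Delta')(x-\Delta')$, which is no larger because $x\le\Delta+\Delta'$. So some optimal path takes consecutive versions and then stops.

Such a path costs $w(bd+d^2/2)-\sum_i(w\Delta_ix_i-c)$. Here $\Delta_i$ is the interval before the $i$th upgrade and $x_i$ is the lifetime then remaining. Define

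$$\psi(\Delta)=C+\frac{Rd}2(\Delta^2+d\Delta)-\int_0^d\!\!\int(w\Delta x-c)^+\,d\mu\,dx.$$

Integrating over arrival dates gives $\Phi(S)\ge\sum_j\psi(\Delta_j)/\sum_j\Delta_j$, with sums over one cycle.

Under any periodic schedule the terms $wTx_i-c$ decrease in $i$, so a customer can collect exactly the positive ones. Hence $\Phi(T\mathbb Z)\le\psi(T)/T$. Taking $T$ to be the $\Delta_j$ that minimizes $\psi(\Delta_j)/\Delta_j$ proves (i).

**Part (ii).** Measure time in units of $T$, and let $\kappa$ denote $c/(wT^2)$ in the original units. Since $c\le\zeta T^2$, every subinterval of $(1,\infty)$ contains $\kappa$ for a positive mass of types.

We have $d>3$ and $d\ne5$. So there is an integer $q$, either even and at least $4$ or odd and at least $7$, such that $d+b=q+\beta$ with $\beta\in(0,1)$ for an interval of $b\in(0,1)$. Indeed, take $q=d$ if $d$ is an integer, and otherwise the even one of $\lfloor d\rfloor,\lceil d\rceil$.

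The spells have a fixed sum, so an optimal path minimizes $\sum_ie(\ell_i)$, where

$$e(\ell)=\tfrac12\ell^2+\kappa-(1+\tfrac\kappa2)\ell=\tfrac12(\ell-2)(\ell-\kappa).$$

The last spell lies in $\beta+\mathbb Z$ and the others are integers. For $1<\kappa<3$, we have $e(2)=0$ and $e>0$ at all other integers.

- *Let $q$ be even and $\kappa$ slightly above $1$.* On $\beta+\mathbb Z$, the function $e$ is negative only at $1+\beta$, where it stays bounded away from zero as $\kappa\downarrow1$. Meanwhile $e(1)\to0$. So the last spell is $1+\beta$, and the others have odd sum $q-1$. They consist of one $1$ and at least one $2$, in any order.
- *Let $q$ be odd and $\kappa$ slightly below $3$.* In the same way, the last spell is $2+\beta$. The others consist of one $3$ and at least one $2$, in any order.

Thus, with $m=1$ or $m=2$, a positive mass of customers arriving in $[0,1)$ have two optimal paths. These differ only in that one begins with spells $(m,m+1)$ and the other with $(m+1,m)$.

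Fix an integer $H>d+10$. Let $S_\epsilon=\{s_j\}$ be $\mathbb Z$ with the points of $m+H\mathbb Z$ shifted by $\epsilon$. Then

$$H\Phi(S_\epsilon)=HC+\sum_{j=0}^{H-1}\int_0^1\!\!\int(s_{j+1}-s_j)\,J_{S_\epsilon}\big(s_j+x(s_{j+1}-s_j),w\big)\,d\mu\,dx.$$

By Lemma 1(i), for small $|\epsilon|$ each integrand is the minimum of a fixed finite family of polynomials in $\epsilon$, with coefficients $O(1+w)$. Its right derivative at $0$ is therefore at most its left derivative.

For the customers found above, the inequality is strict. Their two paths tie at $\epsilon=0$, but the derivatives differ: the first path contains $(m+\epsilon)^2+(m+1-\epsilon)^2$, while the second avoids the shifted point. By dominated convergence, the right derivative of $\Phi(S_\epsilon)$ at $0$ is strictly below its left derivative. Hence $0$ is not a local minimum.

**Part (iii).** Suppose $\Phi^*=\Phi^{\rm per}$. By Lemma 2, some $T\mathbb Z$ is optimal.

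Insert an introduction at the midpoint of every interval. For $x<T/2$, a customer arriving $x$ before an original introduction saves lag at least $(T/2)\min(x,d)$. If $T\ge d/5$, the saving per interval is at least $R\,(d/10)\int_0^{d/10}x\,dx=Rd^3/2000>C$. Hence $T<d/5$.

Deletion cannot help either, so (4) gives $C\le2RdT^2$. This yields $c\le\zeta T^2$, and part (ii) contradicts optimality. ∎

## D Proof of Corollary 1

Let the discount rate be $\gamma$. The upper bound in Appendix B holds with discounted $Q$ and $K$. Its pointwise maximizer has $Q$ non-decreasing in $\theta$, so a menu with the envelope payments attains it. The provider therefore minimizes

$$\frac{\Phi_\gamma(S)}\gamma:=C\sum_{s\in S}e^{-\gamma s}+\int_0^\infty e^{-\gamma a}\int J^\gamma_S(a,w)\,d\mu\,da,$$

where $J_S^\gamma$ is the least cost discounted to arrival. It satisfies $e^{-\gamma d}J_S\le J_S^\gamma\le J_S$.

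Fix a cyclic $S^*$ with $\Phi(S^*)<\Phi^{\rm per}$. Then $\Phi_\gamma(S^*)\to\Phi(S^*)$ as $\gamma\to0$.

Fix a large $T_0\ge4d$. For $T\le T_0$ we have $\Phi_\gamma(T\mathbb Z)\ge e^{-\gamma(T_0+d)}\Phi^{\rm per}$. For $T>T_0$, cohorts with $b\in[T_0/4,T-d]$ have total lag at least $dT_0/4$. For small $\gamma$, their discounted share is at least $1/3$, uniformly in $T$. Hence $\Phi_\gamma(T\mathbb Z)\ge e^{-\gamma d}RdT_0/12\ge\Phi^{\rm per}$.

So there is $\eta>0$ such that $\Phi_\gamma(T\mathbb Z)\ge\Phi_\gamma(S^*)+\eta$ for all $T$ and all small $\gamma$.

If $S$ is periodic from $\tau\in S$ onward, replace its tail by a copy of $S^*$ starting at $\tau$. Earlier cohorts lose $O(e^{-\gamma\tau})$ in total, as in Lemma 2. The remaining terms fall by at least $e^{-\gamma\tau}\eta/\gamma$, which is larger for small $\gamma$. ∎

## E Proof of Theorem 3

Let $S$ be cyclic, rescale time so that $T=1$, and fix $w$. The two schedules have equal launch costs, so it suffices to compare customer costs. A *relaxed path* may upgrade at any real times, provided every spell except the last has length at least $1$.

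**Step 1: Relaxation.** Draw $a$ uniformly from a cycle, take an optimal path with distinct points, and measure time from $a$. For $B\subset(0,d]$, let $\nu(B)$ be the expected number of upgrades in $B$. The set $S-a$ has intensity one, so $\nu$ is at most Lebesgue measure.

Extend $\nu$ by Lebesgue measure on $(-1,0]$ and by zero below. The initial version lies in $(-x,0]$ with probability at most $\min(1,x)=\nu((-x,0])$. By a union bound, for $t\in[0,d]$,

$$\Pr(\text{lag at }t<y)\le\min\{1,\nu((t-y,t])\}.\tag{5}$$

Let $G(t)=\nu((-1,t])$ and draw $\xi$ uniformly from $(0,1)$. For each $i\ge0$ with $\xi+i\le G(d)$, let $\tau_i=\min\{t:G(t)=\xi+i\}$. Since $G$ is 1-Lipschitz, these points form a relaxed path. Its initial age $b=1-\xi$ is uniform on $(0,1)$, and its expected number of upgrades is $\nu((0,d])$. It attains equality in (5), so its expected lag is no larger than the original.

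Thus the average cost under $S$ is at least the average, over uniform $b$, of the least cost of a relaxed path.

**Step 2: Rounding.** Fix $b$, divide costs by $w$, and let $\kappa=c/w$ and $X=d+b$. Let a cheapest relaxed path have $n$ spells and cost $V$. We find a path of cost at most $1.1V$ whose spells, except the last, are integers.

If $n=1$ there is nothing to prove. If $X\le n$, the spells are $(1,\dots,1,X-n+1)$, which already qualify. Otherwise $n\ge2$, all spells equal $X/n$, and

$$V\ge\frac{X^2}{2n}+\kappa(n-1)-\frac12.\tag{6}$$

Write $X=mn+u$, with $m\ge1$ an integer and $0\le u<n$. Use $\lfloor u\rfloor$ spells of length $m+1$, a last spell of length $m+u-\lfloor u\rfloor$, and length $m$ for the rest. The added cost is

$$D=\tfrac12\big(\lfloor u\rfloor+(u-\lfloor u\rfloor)^2-u^2/n\big)\le\frac{u(n-u)}{2n}.$$

We show $V\ge10D$.

*Case $X<n+1$.* Here $m=1$, $u<1$ and $D=u^2(n-1)/(2n)$. The path $(1,\dots,1,u)$ with $n+1$ spells is no cheaper, so $\kappa\ge u-D\ge u^2(n+1)/(2n)$. By (6),

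$$V\ge\frac{n-1}2+u+\frac{u^2}{2n}+\frac{n^2-1}{2n}u^2\ge\Big(n+\frac12\Big)u^2.$$

This is at least $10D$, because $(n-2)(n-5/2)\ge0$ for integers $n$.

*Case $X\ge n+1$.* The path with $n+1$ equal spells is no cheaper, so $\kappa\ge X^2/(2n(n+1))$. By (6),

$$V\ge\frac{X^2}{n+1}-\frac12\ge2X-n-\frac32.$$

If $m\ge2$, then $V\ge3n-3/2\ge10n/8\ge10D$. If $m=1$, then $u\ge1$ and

$$V-10D\ge5u^2/n-3u+n-3/2.$$

For $n\ge3$ this is at least $0.55n-1.5>0$. For $n=2$ it equals $(5u-1)(u-1)/2\ge0$.

Under the periodic schedule $b$ is uniform. Averaging over $b$ and $w$ gives $\Phi(T\mathbb Z)\le1.1\Phi(S)$, and Lemma 2 completes the proof. ∎

## F Proof of Lemma 3

**Step 1: Integers that share their multiples.** Fix a small $\eta>0$, and set

$$\log y=(\log N)^{1-\eta},\qquad k=\lceil(\log y)^\eta\rceil,\qquad j=\lceil3/\eta\rceil.$$

Let $\sigma=\sum_{p\le y}1/p$, summed over primes, so $\sigma=O(\log\log y)$ by Mertens' theorem. Let $e_i$ be the sum of $1/g$ over all products $g$ of $i$ distinct primes up to $y$. Then $e_{i+1}\le e_i\sigma/(i+1)$.

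The products of $k$ such primes lie in $O(k\log y)$ dyadic intervals. So the set $G$ of those in some interval $[M,2M)$ satisfies

$$h:=\sum_{g\in G}\frac1g=\Omega\Big(\frac{e_k}{k\log y}\Big).$$

For large $N$ we have $2M\le2y^k\le N$.

The multiples of elements of $G$ are of two kinds. Those with at least $k+j$ distinct prime factors up to $y$ have density at most

$$e_{k+j}\le e_k(\sigma/k)^j=O(h/\log y),$$

because $k^j\ge(\log y)^3$. Any other multiple of $g\in G$ is divisible by fewer than $j$ further primes up to $y$. By the Chinese remainder theorem, such multiples of $g$ have density at most

$$\frac1g\prod_{p\le y,\ p\nmid g}\Big(1-\frac1p\Big)\sum_{i<j}(2\sigma)^i\le\frac1g\cdot\frac{k+1}{\log y}\cdot j(2\sigma)^j.$$

Here we used $\prod_{p\le y}(1-1/p)\le1/\log y$ and $\prod_{p\mid g}p/(p-1)\le k+1$.

Summing over $g$, the multiples of $G$ have density at most $h(\log y)^{-1+2\eta}\le\tau h$, where $\tau=(\log N)^{-1+3\eta}$.

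**Step 2: Random dilates.** Split $[1,2]$ into $N$ cells of equal logarithmic length. Draw $u$ uniformly from $[-1,1]$ and consider the set $2^uG/M$. Its multiples have at most $2M\tau h\le2\tau|G|$ points per unit length.

Each element lands in a given cell with probability $1/(2N)$. The base-2 logarithms of distinct elements differ by more than $1/(2M)\ge1/N$, so these events are disjoint. The cell is therefore hit with probability $|G|/(2N)$.

Take $\lceil2N\log(1/\tau)/|G|\rceil$ independent dilates. Each cell is missed with probability at most $\tau$, so some outcome misses at most $\tau N$ cells. Let $\mathcal L$ consist of these dilates and one point from each missed cell.

Every cell now contains an element of $\mathcal L$, and $2^{1/N}\le1+1/N$. The multiples of $\mathcal L$ have $O(N\tau\log(1/\tau))$ points per unit length. Taking $\eta\le\varepsilon/4$ finishes the proof. ∎

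## G Proof of Theorem 4

**Step 1: Basic estimates.** Let $n_0$ attain the minimum in $J_0$. Then $|n_0-d/L|\le1$, $d/n_0\le2L$, and $d/n_0\to L$ as $d\to\infty$. Completing squares, any path costs

$$wL(d+b)-c+\frac w2\sum_i(\ell_i-L)^2-\frac w2b^2.$$

In particular, $0\le J_0-(wLd-c)\le c/n_0$. Thus every path gives

$$J_S-J_0\le wLb+\frac w2\sum_i(\ell_i-L)^2.\tag{7}$$

Conversely, take an optimal path and measure its first spell from $a$ instead of $t_0$, which only lowers the lag. Call the resulting spells $\ell_i'$. They sum to $d$ and satisfy

$$\frac w2\sum_i(\ell_i'-L)^2\le J_S-J_0+\frac c{n_0}.\tag{8}$$

Finally, suppose $S\supseteq T\mathbb Z$. Round the dates $a+id/n_0$, for $0<i<n_0$, down to $T\mathbb Z$. Each spell is within $T$ of $d/n_0$, and the deviations sum to $b$. By (1),

$$J_S-J_0\le wb\,\frac d{n_0}+\frac w2n_0T^2.\tag{9}$$

**Step 2: Periodic upper bound.** By (9) and dominated convergence,

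$$E(T\mathbb Z)\le C/T+(A+o(1))T/2+O(dT^2).$$

Taking $T=\min\{\sqrt C,(C/d)^{1/3}\}$ gives the claimed order. If $Cd^2\to0$, taking $T=\sqrt{2C/A}$ gives $E^{\rm per}\le(1+o(1))\sqrt{2AC}$.

**Step 3: General lower bound.** Let $S$ be cyclic with $\rho$ introductions per unit time. For $0\le y\le\min(b,1)$, lowering the initial age to $y$ cannot raise a customer's cost. Hence

$$J_S\ge\min_n\Big\{\frac{w(d+y)^2}{2n}+c(n-1)\Big\}-\frac{wy^2}2\ge J_0+\frac{wLd}{d+1+L}\,y-\frac{wy^2}2,$$

since the minimizing $n$ is at most $(d+1)/L+1$.

For a uniform arrival date, $b$ has density at most $\rho$. So for $z\le\min(1,1/\rho)$ we can couple $b$ with a variable $y\le b$ that is uniform on $[0,z]$. This gives

$$E(S)\ge C\rho+(A-o(1))z/2-Rz^2/6.$$

Take $z=\min(1/\rho,\eta)$ for a small constant $\eta$, and put $A'=A-o(1)-R\eta/3$. Then $E^*\ge\min\{\sqrt{2A'C},\,A'\eta/2\}$. Thus $E^*=\Omega(\sqrt C)$. If $C\to0$, letting $\eta\to0$ gives $E^*\ge(1-o(1))\sqrt{2AC}$, which proves the last assertion of the theorem.

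**Step 4: Periodic lower bound.** Fix a compact interval $I\subset(0,\zeta)$ of positive length. For $w\in I$, let $x$ be the distance from $L$ to $T\mathbb Z$, so $x\le L$. We claim that $\sum_i(\ell_i'-L)^2=\Omega(dx^2)$.

If the path has $n\ge d/(2L)$ spells, this holds because all but two are multiples of $T$. Otherwise the sum is at least $(d-nL)^2/n\ge dL/2$, by Cauchy–Schwarz.

Since $\mu$ has bounded density on $I$, the set where $x\le\eta\min(T,1)$ has mass $O(\eta)$. Choosing a small constant $\eta$ and using (8),

$$E(T\mathbb Z)\ge C/T+\Omega\big(d\min(T,1)^2\big)-O(1/d)\ge\Omega(C^{2/3}d^{1/3})-O(1/d).$$

The last term is absorbed when $Cd^2$ exceeds a large constant. Otherwise $C^{2/3}d^{1/3}=O(\sqrt C)$, and Step 3 suffices.

**Step 5: The better schedule.** Set

$$T=\min\{\sqrt C,\ (C/d)^{1/3}\log d\},\qquad N=\lceil(d\log d/C)^{1/3}\rceil,\qquad L_0=\frac1{\log\log d}.$$

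Take $\mathcal L$ from Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$, and let

$$S=T\mathbb Z\ \cup\ \bigcup_{\ell\in\mathcal L}L_0\ell\,\mathbb Z.$$

Write $B=\sqrt C+C^{2/3}d^{1/3}(\log d)^{-2/3+\varepsilon}$. The launch cost per unit time is at most $C/T+CN(\log N)^{-1+\varepsilon/2}/L_0=O(B)$. Also $T=O(B)$ and $d/N^2=O(B)$. Every cohort has $b<T$. We divide customers into three groups.

*Types with $L<L_0$.* These have $w>2c(\log\log d)^2$. By the exponential tail of $\mu$, the integral of $w/L$ over them is $O((\log d)^{-3})$. By (9), they contribute $O(T+dT^2(\log d)^{-3})=O(B)$.

*Types with $L\ge L_0$ and $dT<20L^2$.* Here (9) gives $J_S-J_0=O(wLT+wT^2)$, so they contribute $O(T)$.

*Types with $L\ge L_0$ and $dT\ge20L^2$.* Write $L=2^\nu L_0x$, with $\nu\ge0$ an integer and $x\in[1,2]$. Lemma 3 gives $\lambda\in2^\nu L_0\mathcal L$ with $|\lambda-L|\le L/N$. The multiples of $\lambda$ lie in $S$, and $\lambda\ge T$ for large $d$.

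Let $x_0$ and $x_0+n\lambda$ be the multiples of $\lambda$ nearest to $t_0$ and $a+d$, and let $m=\lceil\lambda/T\rceil$. Then $n=O(d/L)$ and $n\ge d/\lambda-1\ge4\lambda/T\ge2m$. Define

$$y_i=x_0+i\lambda+(t_0-x_0)\Big(1-\frac im\Big)^++(a+d-x_0-n\lambda)\Big(1-\frac{n-i}m\Big)^+.$$

Then $y_0=t_0$, $y_n=a+d$, and $y_i\in\lambda\mathbb Z$ for $m\le i\le n-m$. Round the other interior points down to $T\mathbb Z$. In the resulting path, the first $m$ and last $m$ spells are within $2T$ of $\lambda$, and the others equal $\lambda$. Hence

$$\sum_i(\ell_i-L)^2\le16mT^2+2nL^2/N^2=O(LT+dL/N^2).$$

By (7), these types contribute $O(A(T+d/N^2))=O(B)$.

Altogether $E(S)=O(B)$. ∎

## H Proof of Theorem 5

Let $E=2E^*$, and take a cyclic $S$ with $E(S)\le E$. It has $\rho\le E/C$ introductions per unit time. By Theorem 4, $E=\Omega(1)$ and $E=O(d^{1/3})$.

Fix $I$ as in Appendix G. Let $\bar L$ be the largest value of $L$ on $I$, and set $W=2k\bar L$. Put $\epsilon=K\sqrt{E/d}$ for a large constant $K$, so that $\epsilon\to0$. In an optimal path, call a spell *bad* if $|\ell_i'-L|>\epsilon$.

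Independently draw $t$ uniformly from a cycle, $u$ uniformly from $[0,d/2]$, and $w$ from $\mu$ conditioned on $I$. Consider the customer arriving at $a=t-u$. Modulo the cycle, $a$ is uniform and independent of $u$. For large $d$, the window $[t,t+W]$ lies within her lifetime.

Given $(a,w)$, the values of $t$ for which the window meets a bad spell have measure at most

$$\sum_{\text{bad}}(\ell_i'+W)=O\Big(\epsilon^{-2}\sum_i(\ell_i'-L)^2\Big).$$

By (8), the window meets a bad spell with probability $O(E/(d\epsilon^2))$. This is at most $1/8$ when $K$ is large.

The expected number of introductions in the window is $W\rho$. By Markov's inequality, some $t$ has two properties: the window contains at most $2W\rho$ introductions, and it meets no bad spell with conditional probability at least $1/2$.

Fix this $t$. For at least half the mass of $I$, the set $S\cap[t,t+W]$ contains points $x_0,\dots,x_{k-1}$ with $|x_{i+1}-x_i-L|\le\epsilon$. Define

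$$Z=\{\lfloor x/\epsilon\rfloor+z:\ x\in S\cap[t,t+W],\ z\in\mathbb Z,\ |z|\le2k\}.$$

Then $|Z|=O(\rho)$. For each such type and each $i<k$, the integer $\lfloor x_0/\epsilon\rfloor+i\lfloor L/\epsilon\rfloor$ is within $2i+1$ of $\lfloor x_i/\epsilon\rfloor$. So $Z$ contains a $k$-term progression with difference $\lfloor L/\epsilon\rfloor$.

Each value of this difference accounts for mass $O(\epsilon)$, so $\Omega(1/\epsilon)$ distinct differences occur. The hypothesis gives

$$E/C\ge\rho=\Omega(\epsilon^{-\alpha})=\Omega\big((d/E)^{\alpha/2}\big),$$

and hence $E^*=\Omega(d^{\alpha/(2+\alpha)})$.

A set of size $m$ has fewer than $m^2$ positive differences, so $K_2(N)\ge N^{1/2}$, which gives the exponent $1/5$. Under the conjecture we may let $\alpha\to1$, and Theorem 4 supplies the matching upper bound. ∎
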